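# Revisiting the Query Complexity of the Greedy Guarantee for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone submodular maximization with unit costs and budget $k$, the greedy algorithm attains the optimal ratio $1-1/e$ with $O(nk)$ value queries. Tang et al. showed that it attains this ratio even against a data-dependent upper bound on the optimum. We study how many queries a deterministic algorithm needs for each of these two guarantees. First, we give a deterministic $(1-1/e)$-approximation for unit costs that makes $O(nk^{16/17}\log^2 n)$ queries, so the greedy algorithm is not query-optimal. Second, no such saving is possible against the data-dependent bound: $\Omega(nk/\log^2 n)$ queries are necessary when $\beta\ln n\le k\le n/(\beta\ln n)$, for an absolute constant $\beta$. Third, every deterministic $(1-1/e-1/k)$-approximation needs $\Omega(n\sqrt k/\log^{13}n)$ queries when $\ln^{30}n\le k\le\sqrt n$. Thus a deterministic $(1-1/e-\varepsilon)$-approximation can require $\tilde\Omega(n/\sqrt\varepsilon)$ queries, whereas $O(n\log(1/\varepsilon))$ suffice with randomization.

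## 1 Introduction

Let $V$ be a set of $n$ elements and let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f(T\mid S):=f(S\cup T)-f(S)$. The function $f$ is *monotone* if $f(x\mid S)\ge0$ for all $x$ and $S$. It is *submodular* if $f(x\mid S)\ge f(x\mid T)$ whenever $S\subseteq T$ and $x\notin T$. Coverage, sensor placement and influence maximization all lead to maximizing such a function under a budget. We consider the unit-cost case of the knapsack constraint,
$$\max_{S\subseteq V}f(S)\quad\text{s.t.}\quad |S|\le k, \tag{1}$$
where $k\le n$ and $f$ is given by a value oracle. Let $\mathrm{OPT}$ be an optimal set of size $k$, and let $L:=\ln n$.

The greedy algorithm gives a $(1-1/e)$-approximation with $O(nk)$ queries [13], and no better constant is possible with polynomially many queries [12]. Faster algorithms give up an $\varepsilon$ in the ratio. They use $O(n/\varepsilon)$ queries deterministically [9], or $O(n\log(1/\varepsilon))$ queries for a guarantee in expectation [11].

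Tang et al. [16] proved a stronger guarantee for the greedy algorithm. Let $\Delta(k\mid R)$ be the sum of the $k$ largest values $f(x\mid R)$, and put
$$\Lambda^*:=\min_{R\subseteq V}\{f(R)+\Delta(k\mid R)\}\ \ge\ f(\mathrm{OPT}).$$
Their bound $\Lambda\ge\Lambda^*$ takes this minimum over the greedy prefixes, and they show that the greedy solution has value at least $(1-1/e)\Lambda$. Checking such a bound at one set $R$ takes only $O(n)$ queries. This raises two questions. Are $nk$ queries needed to meet the bound? Can an algorithm be cheaper if it competes with the optimum itself?

We answer both. Meeting the bound deterministically takes $nk$ queries up to logarithmic factors, for $\log n\ll k\ll n/\log n$ (Theorem 2). Nevertheless, the ratio $1-1/e$ against the optimum can be reached deterministically with $\tilde O(nk^{16/17})$ queries (Theorem 1). The exponent of $k$ cannot be lowered below $1/2$ (Theorem 3). The two lower bounds apply to general knapsack constraints as well, while the algorithm is for unit costs. Its saving is in queries and is asymptotic, and we make no claim of practical speed.

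## 2 Sweep Greedy Algorithm and Approximation Guarantee

A natural way to save a factor $p$ is to split $V$ into $p$ groups and inspect one group per step. The difficulty is that each group may look poor exactly when it is inspected. Our algorithm therefore maintains $p$ auxiliary solutions, designed to gain whenever the main solution loses in this way.

Let $p$ be the largest power of two with $p^{17}L^2\le k$. If there is none, or if $p$ is below a sufficiently large absolute constant, then $k=O(L^2)$ and we run the greedy algorithm. Otherwise set
$$h:=p^4,\qquad m:=p^7,\qquad \lambda:=m/k,\qquad \varphi(\ell):=\ell-\ell^2/(2k).$$
The algorithm cycles through a list $\mathcal H$ of partitions of $V$ into $p$ groups, given in Lemma 4. It receives a target value $w$, and we write $g(S):=w-f(S)$. The absolute constant $\beta_0$ is fixed in Section 3.2.

**Algorithm 1: SweepGreedy$(w)$.**

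1. Start with $S=\emptyset$. Alternate (a) and (b), stopping as soon as $|S|\ge k-\lceil\beta_0k/p\rceil-m$ or $f(S)\ge3w/4$.
   - (a) Scan $V$ and add each $x$ with $f(x\mid S)\ge g(S)/k$. Repeat until a scan leaves $g(S)$ at least $1-\lambda$ times its value before that scan.
   - (b) Replace $S$ by Window$(S)$, using the next partition $V_1,\dots,V_p$ in $\mathcal H$.
2. If $f(S)<3w/4$, extend $S$ greedily to size $k$. Return $S$.

Inside Window$(B)$ we rescale all values so that $g(B)=k$. Step (a) then ensures that
$$f(x\mid B)\le 1+2\lambda\quad\text{for all }x. \tag{2}$$

**Algorithm 2: Window$(B)$.**

1. Set $Y=X_1=\dots=X_p=B$. Store $a(x)=a_1(x)=\dots=a_p(x)=f(x\mid B)$ for every $x$. Call $x$ *live* while $a(x)\ge1-10\lambda$.
2. Perform $m/p$ sweeps, alternately forward ($j=1,\dots,p$) and backward ($j=p,\dots,1$). The step for group $j$ is as follows.
   - Let $I=\{i:i\le j\}$ in a forward sweep and $I=\{i:i>j\}$ in a backward sweep. Define
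   $$W(x):=f(x\mid Y)+\frac1h\sum_{i\in I}f(x\mid X_i).$$
   - Reset $a(x)=f(x\mid Y)$ for all $x\in V_j$. Call Select$(V_j)$ and then Select$(V)$.
   - Let $r$ be the returned element with the larger $W$, and add it to $Y$ and to each $X_i$ with $i\in I$. If nothing is returned, abandon the target $w$.
3. Extend each $X_i$ by $h$ ordinary greedy steps to a set $Z_i$.
4. Return the set $Z\in\{Y,Z_1,\dots,Z_p\}$ that maximizes $\sigma(Z):=f(Z\mid B)-\varphi(|Z\setminus B|)$.

**Select$(U)$** repeats the following trial while $U$ has a live element.

1. Take a live $x\in U$ that maximizes the stored score $a(x)+\frac1h\sum_{i\in I}a_i(x)$.
2. Reset $a(x)=f(x\mid Y)$. The trial fails if $a(x)$ fell by more than $p/k$ or $x$ is no longer live.
3. Reset $a_i(x)=f(x\mid X_i)$ for $i\in I$. The trial fails if their sum fell by more than $p^3/k$. Otherwise return $x$.

**Theorem 1.** *Binary search on $w$ in SweepGreedy gives a deterministic polynomial-time $(1-1/e)$-approximation for problem (1) with $O(nk^{16/17}\log^2n)$ value queries.*

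## 3 Proof of Theorem 1

We show that the main solution loses only if certain selected elements overlap too little with parts of the optimum. The same lack of overlap makes the auxiliary solutions profitable to extend. The two effects cancel in a weighted sum.

### 3.1 Notations and Definitions

Fix a window. Choose $O_i\subseteq\mathrm{OPT}\cap V_i$ of size $\min\{|\mathrm{OPT}\cap V_i|,\lfloor k/p\rfloor\}$, and let $O_0$ be the rest of $\mathrm{OPT}$. The *imbalance* of the partition is $\eta:=|O_0|/k$.

Put $\alpha_i:=(k/p-|O_i|)/|O_0|$. These numbers are nonnegative and sum to one. If $O_0=\emptyset$, put $\alpha_i:=1/p$ instead. In both cases $|O_i|+\alpha_i|O_0|=k/p$. Define
$$u_i(Z):=f(O_i\mid Z)+\alpha_if(O_0\mid Z).$$
Each $u_i$ is nonincreasing in $Z$. If $w\le f(\mathrm{OPT})$, submodularity gives $\sum_iu_i(Z)\ge g(Z)$. In particular $\sum_iu_i(B)\ge k$, and by (2),
$$\sum_iu_i(Z)\ge k-\ell-2\lambda m\qquad\text{if }Z\supseteq B,\ |Z\setminus B|=\ell\le m. \tag{3}$$

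### 3.2 Main Proof

**Lemma 1.** *A window makes $O(nm/p)$ queries. If $w\le f(\mathrm{OPT})$, every step selects an element $r$ with $f(r\mid Y)\ge1-10\lambda$ and*
$$W(r)\ge W(x)-\frac1{pk}\quad(x\in V_j),\qquad W(r)\ge W(x)-\frac{2p}k\quad(x\in V).$$

*Proof.* By (2), each element fails line 2 of Select at most $12\lambda k/p+1=O(m/p)$ times, at one query each.

When line 3 is reached, $f(x\mid X_i)\ge f(x\mid Y)\ge1-10\lambda$, because $X_i\subseteq Y$. Hence $\sum_{i=1}^pa_i(x)$ falls by at most $12\lambda p$ during the window. Each element therefore fails line 3 at most $12m/p^2$ times, at $p+1$ queries or fewer each.

Refreshing the groups costs $n$ queries per sweep. Successful trials cost $O(mp)$ in total, and the greedy extensions cost $O(nph)$. All of these are $O(nm/p)$.

Stored values are upper bounds on the true ones. The true score of a returned element is within $p/k+1/(pk)$ of the stored score with which it was chosen. In Select$(V_j)$ the term $p/k$ is absent, since $a$ is current on $V_j$. This proves both inequalities for every $x$ with $f(x\mid Y)\ge1-10\lambda$, as such an $x$ is live.

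If $w\le f(\mathrm{OPT})$, some $x^*\in\mathrm{OPT}$ has $f(x^*\mid Y)\ge g(Y)/k\ge1-2\lambda$. So an element is returned. Finally, suppose $f(x\mid Y)<1-10\lambda$. Since $|I|\le h$,
$$W(x^*)-W(x)\ge8\lambda-4\lambda\ge2p/k,$$
and thus $W(r)\ge W(x)$. ∎

The next lemma compares the overlap of an element with $\mathrm{OPT}$ on two nested sets.

**Lemma 2.** *For $X\subseteq Y$, any element $r$ and any $i$,*
$$u_i(X)-u_i(X+r)\le u_i(Y)-u_i(Y+r)+2\big(f(r\mid X)-f(r\mid Y)\big).$$

*Proof.* For every $T$ we have $f(T\mid X)-f(T\mid X+r)=f(r\mid X)-f(r\mid X\cup T)$, and likewise for $Y$. Also $f(r\mid X\cup T)\ge f(r\mid Y\cup T)$. Apply these relations to $T=O_i$ and $T=O_0$, and use $\alpha_i\le1$. ∎

**Lemma 3.** *If $w\le f(\mathrm{OPT})$, the set $Z$ returned by a window satisfies*
$$\sigma(Z)\ge-O\Big(\frac m{pk}\Big)-\frac{2\eta pm}k.$$

*Proof.* Let step $t$ inspect group $j(t)$ and select $r_t$. Write $Y^t$ and $X_i^t$ for the sets just before this step, and $Y$ and $X_i$ for the sets after all sweeps. Let $T_i$ be the set of the $m/2$ steps that add an element to $X_i$. Define
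$$D:=\sum_{i=1}^p\sum_{t\in T_i}\big(u_i(Y^t)-u_i(Y^t+r_t)\big).$$

At step $t$, average the inequalities of Lemma 1 with weight $p/k$ on each element of $O_{j(t)}$ and weight $\alpha_{j(t)}p/k$ on each element of $O_0$. These weights sum to one. Using submodularity and summing over $t$, we get
$$f(Y\mid B)+\frac1h\sum_if(X_i\mid B)\ \ge\ \frac pk\sum_tu_{j(t)}(Y^t)+\frac p{hk}\sum_i\sum_{t\in T_i}u_{j(t)}(X_i^t)-\frac m{pk}-\frac{2\eta pm}k. \tag{4}$$

*The main solution.* Within a sweep, every step of $T_i$ occurs at or after the step for group $i$. So the value of $u_i$ just before that step is at least its value at the end of the sweep, plus its decreases at the steps of $T_i$ in the sweep. By (3),
$$\frac pk\sum_tu_{j(t)}(Y^t)\ge\frac pk\Big(D+\sum_{s=1}^{m/p}(k-sp-2\lambda m)\Big)=\varphi(m)+\frac pk\Big(D-\frac m2\Big)-2\lambda^2m. \tag{5}$$

*The auxiliary solutions.* A forward sweep and the following backward sweep together contain exactly one step of $T_i$ for each group. Bound each $u_j$ by its value on $X_i$ at the end of this pair of sweeps. By (3), for every $i$,
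$$\frac pk\sum_{t\in T_i}u_{j(t)}(X_i^t)\ge\frac pk\sum_{s=1}^{m/(2p)}(k-sp-2\lambda m)=\varphi(m/2)-\frac{pm}{4k}-\lambda^2m. \tag{6}$$

*The extensions.* By (2) and Lemma 1, $f(r_t\mid X_i^t)-f(r_t\mid Y^t)\le12\lambda$. Summing Lemma 2 over $i$ and $t\in T_i$ gives
$$\sum_iu_i(X_i)\ge k-D-12\lambda pm.$$
A greedy step from a set $Z\supseteq B$ gains at least $(p/k)u_i(Z)$, and it lowers $u_i$ by at most $2(1+2\lambda)\le3$. Hence $f(Z_i\mid X_i)\ge(hp/k)(u_i(X_i)-3h)$. Also $\varphi(m/2+h)-\varphi(m/2)\le h(1-m/(2k))$. Therefore
$$\frac1h\sum_i\big(\sigma(Z_i)-\sigma(X_i)\big)\ge\frac pk\Big(\frac m2-D\Big)-\frac{12\lambda p^2m}k-\frac{3hp^2}k. \tag{7}$$

Substitute (5) and (6) into (4), and add (7). The terms involving $D-m/2$ cancel. Since $h=p^4$, $m=p^7$ and $k\ge p^{17}$, each of
$$\lambda^2m,\qquad \frac{p^2m}{hk},\qquad\frac{\lambda p^2m}k,\qquad\frac{hp^2}k$$
is at most $m/(pk)$. We obtain
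$$\sigma(Y)+\frac1h\sum_i\sigma(Z_i)\ge-O\Big(\frac m{pk}\Big)-\frac{2\eta pm}k.$$
The weights on the left sum to at least one and the right side is negative. So the largest $\sigma$ satisfies the same bound. ∎

We control the imbalance by standard almost-universal hashing.

**Lemma 4.** *There is an explicit list $\mathcal H$ of $O(k/m)$ partitions whose average imbalance is $O(p^{-2})$, whatever $\mathrm{OPT}$ is.*

*Proof.* Let $d=\lceil\log_2n\rceil$, and let $\mathbb F$ be the smallest field of characteristic two with at least $p^5d$ elements. Give each $x\in V$ a distinct polynomial $P_x$ of degree less than $d$ with coefficients in $\{0,1\}$. For $(y,z)\in\mathbb F^2$, place $x$ in the group named by the first $\log_2p$ bits of $zP_x(y)$.

This gives $O(p^{10}L^2)=O(k/m)$ partitions. In a random one, two given elements share a group with probability at most $1/p+p^{-5}$. With $k_i:=|\mathrm{OPT}\cap V_i|$,
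$$\mathbb E\sum_i(k_i/k-1/p)^2\le1/k+p^{-5}\le2p^{-5}.$$
Now use $\eta\le p/k+\sum_i|k_i/k-1/p|$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* A window adds between $m/2$ and $m$ elements, so there are at most $2k/m$ windows. Apart from the last scan in each execution of (a), every scan shrinks $g$ by a factor $1-\lambda$. There are thus $O(k/m)$ scans. The final greedy phase has $O(k/p)$ steps. By Lemma 1, one target costs $O(nk/p)$ queries, whether or not $w\le f(\mathrm{OPT})$.

Call $w$ *successful* if the output has value at least $(1-1/e+\xi)w$, where $\xi:=1/(6pk)$. We claim that every positive $w\le f(\mathrm{OPT})$ is successful. We may assume that $f(S)$ stays below $3w/4$. Consider the potential
$$\Psi(S):=|S|+k\ln(g(S)/w),\qquad\Psi(\emptyset)=0.$$
Each insertion in (a) or in the final phase gains at least $g(S)/k$, and so lowers $\Psi$ by at least $1/(2k)$.

Suppose a window adds $\ell\le m$ elements, and let $-\zeta$ be the lower bound in Lemma 3. Put $z:=\varphi(\ell)-\zeta\ge0$. The window raises $\Psi$ by at most
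$$\ell+k\ln(1-z/k)\le\zeta+\frac{\ell^2-z^2}{2k}\le2\zeta+\lambda^2m.$$
By Lemma 4, the imbalances of all windows sum to $O\big((k/m+|\mathcal H|)p^{-2}\big)=O(k/(mp^2))$. Hence the windows together raise $\Psi$ by at most $c/p$, for an absolute constant $c$ independent of $\beta_0$.

The final phase has at least $\beta_0k/p$ steps. With $\beta_0:=2c+2$, it ends with $\Psi\le-1/p$. Then $g(S)\le we^{-1-1/(pk)}$, which proves the claim.

Let $F:=\max_xf(\{x\})$, which we may assume is positive. Bisect $[F,2kF]$, keeping the lower endpoint successful and the upper endpoint above $f(\mathrm{OPT})$. After $O(\log k)$ targets we have a successful $w\ge(1-\xi)f(\mathrm{OPT})$. Its output has value at least $(1-1/e)f(\mathrm{OPT})$. The query bound follows from $p>\frac12(k/L^2)^{1/17}$. ∎

### 3.3 Discussion

The usual greedy analysis uses only that $f(R)+\Delta(k\mid R)$ is large at each current set $R$. The $k$ elements that witness this may change with $R$. Lemma 2 instead follows the same parts of $\mathrm{OPT}$ across different sets. The next section shows that some argument beyond the usual one is necessary.

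## 4 Data-Dependent Upper Bound

**Theorem 2.** *There is an absolute constant $\beta$ such that, for $\beta L\le k\le n/(\beta L)$, every deterministic algorithm that always returns a feasible $S$ with $f(S)\ge(1-1/e-1/k)\Lambda^*$ makes $\Omega(nk/L^2)$ queries in the worst case.*

The greedy algorithm matches this bound up to a factor $L^2$ [16]. From here on $n$ is sufficiently large, and the notation of Sections 2 and 3 is no longer in use.

### 4.1 The Adversary

The adversary has parameters $1\le t\le s\le n$, $10\le E\le k/10$ and an integer $J\ge1$. Set
$$r:=\lceil6tL\rceil,\quad q:=\lfloor n/(100r)\rfloor,\quad M:=6sL,\quad N:=\lceil3kL\rceil,$$
$$C:=40E,\quad\delta:=1/k-E/k^2,\quad\rho:=1-\delta.$$
We require $JM\le k/160$. We use the soft minimum $\operatorname{smin}_t(z_i):=-t\ln\sum_ie^{-z_i/t}$. With at most $n$ arguments, it lies in $[\min_iz_i-tL,\ \min_iz_i]$.

We may assume that the algorithm first queries $\emptyset$, queries its output, and never repeats a query. A query with more than $N$ elements is *large* and is answered $k-1$. The other queries are *small*. They are grouped into rounds $j=0,1,\dots$ of $q$ queries each. We stop when the algorithm halts or has made $Jq$ queries, so there are at most $J$ rounds.

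After round $j$, which may be a final incomplete one, we build a set $D_j$ starting from $\emptyset$. While two queries $S,S'$ of the round have $0<|(S\triangle S')\setminus D_j|\le r$, add this difference to $D_j$. Each addition reduces the number of distinct sets $S\setminus D_j$, so $|D_j|\le rq\le n/100$.

The final distinct sets $S\setminus D_j$ are the *cores* of round $j$. Any two of them differ in more than $r$ elements. For cores $K$ of round $j$, define
$$\ell_K(X):=|(X\setminus D_j)\triangle K|,\qquad d_j:=\operatorname{smin}_t(\ell_K)_K,\qquad H:=\operatorname{smin}_s(jM+d_j)_j.$$

The function $H$ is known only at the end. During round $j$, the adversary computes for a small query $S$ the value
$$\hat H(S):=\operatorname{smin}_s\big(d_0(S),\ M+d_1(S),\ \dots,\ (j-1)M+d_{j-1}(S),\ jM\big)$$
and answers
$$k-\max\big\{1,\ \rho^{|S|}\big(k-C\hat H(S)/k\big)\big\}. \tag{8}$$
In particular, $\emptyset$ is answered $0$.

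Each $\ell_K$ is affine in the indicator vector of $X$, with coefficients in $\{-1,0,1\}$. We therefore also regard $\ell_K$, $d_j$ and $H$ as smooth functions on $[0,1]^V$. Put
$$\pi_j:=e^{(H-jM-d_j)/s},\qquad \mu_K:=\pi_j\,e^{(d_j-\ell_K)/t}\quad(K\text{ a core of round }j).$$
These are probability distributions on rounds and on cores, where cores of different rounds are counted separately.

**Lemma 5.** *The following hold.*

1. *For every set $X$, $-2sL\le H(X)\le|X|$. For every small query $S$, $0\le\hat H(S)-H(S)\le n^{-3}$ and $\hat H(S)\le JM$.*
2. *The partial derivatives of $H$ are*
$$H_x=\sum_j\pi_j\mathbf 1[x\notin D_j]-2\sum_{K\ni x}\mu_K\in[-1,1]. \tag{9}$$
*The first partials of each $\ln\mu_K$ and the second partials of $H$ are at most $4/t$ in absolute value.*
3. *Every query of size at most $k$ receives an answer below $(1-1/e-1/k)(k-1)$.*

*Proof.* (1) The lower bound on $H$ follows from $\ell_K\ge0$. The upper bound holds because $\emptyset$ is a core of round $0$.

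A query $S$ of round $j$ has $\ell_K(S)=0$ for its own core, and $\ell_K(S)>r$ for the other cores of that round. Also $d_i\ge-sL$ for all $i$. Hence
$$1\le\sum_{i\ge j}e^{-((i-j)M+d_i(S))/s}\le1+O(n^{-5}).$$
The definition of $\hat H(S)$ replaces this sum by $1$, which gives the error bound. Clearly $\hat H(S)\le jM$.

(2) Equation (9) is the chain rule. The first partials of $\ell_K$, $d_j$ and $H$ lie in $[-1,1]$, so those of $\ln\mu_K$ are at most $2/s+2/t$ in absolute value. Since $H_x$ is a $\mu$-average of constants in $\{-1,0,1\}$, the bound on second partials follows.

(3) We have $\rho^k\ge e^{-k\delta-k\delta^2}\ge e^{-1}(1+(E-1)/k)$ and $C\hat H/k\le E/4$. So the answer is at most $(1-1/e)k-E/(2e)$. This suffices because $E\ge10$. ∎

### 4.2 Proof of Theorem 2

Write $\partial_x$ for the change in a set function when $x$ is added. We use the following criterion for both lower bounds. Its proof is in the appendix.

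**Lemma 6.** *Fix $O\subseteq V$, possibly empty. Let $\Gamma(R,T)$ be defined for $T\subseteq O$ and $R\subseteq V\setminus O$ with $|R|\le N$. Suppose that the following hold for distinct new elements $x,x'\notin O$ and $o,o'\in O$, wherever the differences are defined:*

- (a) $0\le\Gamma\le2k$, $\ |\partial_x\Gamma|\le\Gamma/(10k)$ *and* $|\partial_x\partial_{x'}\Gamma|\le\Gamma/(10k^2)$;
- (b) $\partial_o\Gamma\le-1/2$ *and* $|\partial_x\partial_o\Gamma|\le1/(10k)$;
- (c) $\partial_o\partial_{o'}\Gamma\ge0$.

*Let $f(R\cup T):=k-\max\{1,\rho^{|R|}\Gamma(R,T)\}$ when $|R|\le N$, and $f:=k-1$ otherwise. Then $f$ is monotone and submodular, and it equals $k-1$ whenever $|R|\ge2kL$.*

*Proof of Theorem 2.* Take $E=10$, $t=s=100C$ and $J=\lfloor k/(160M)\rfloor$. Then $Jq=\Omega(nk/L^2)$.

Let $\tilde H$ equal $\hat H$ on small queries and $H$ elsewhere. Put $O=\emptyset$ and $\Gamma=k-C\tilde H/k$. For large $\beta$, Lemma 5 gives $k/2\le\Gamma\le2k$, $|\partial_x\Gamma|\le2C/k$ and
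$$|\partial_x\partial_{x'}\Gamma|\le\frac Ck\Big(\frac4t+\frac4{n^3}\Big)\le\frac1{20k}.$$
Lemma 6 yields a monotone submodular $f$ that agrees with all the answers.

We claim that $\Lambda^*\ge k-1$. Consider $R$ with $f(R)<k-1$. Then $|R|<2kL$ and $G(R):=\rho^{|R|}\Gamma(R)>1$. Every $D_j$ and every core has at most $n/100$ elements, so by (9) the average of $H_x(R)$ over $x\in V$ is at least $0.97$. Thus at least $k$ elements $x\notin R$ have $H_x(R)\ge1/2$, and hence $\partial_x\tilde H(R)\ge1/3$. For each of them,
$$G(R+x)\le\rho\Big(1-\frac C{6k^2}\Big)G(R)\le\Big(1-\frac1k\Big)G(R).$$
It follows that $f(x\mid R)\ge(G(R)-1)/k$, and so $f(R)+\Delta(k\mid R)\ge k-1$.

By Lemma 5(3), a correct algorithm cannot have halted within $Jq$ queries on $f$. ∎

## 5 Lower Bound for All Deterministic Algorithms

The function above has a large $\Lambda^*$ but need not have a large optimum. We now take the outer parameter $s$ of order $\sqrt k$. The weights on rounds can then be replaced by slowly varying ones, which lets us plant an optimum without changing any answer.

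**Theorem 3.** *For $L^{30}\le k\le\sqrt n$, every deterministic $(1-1/e-1/k)$-approximation for problem (1) makes $\Omega(n\sqrt k/L^{13})$ queries in the worst case.*

Run the adversary with
$$E=L^2,\qquad t=L^5,\qquad s=\sqrt k\,L^2,\qquad J=\lfloor k/(ML^4)\rfloor.$$
Then $Jq=\Theta(n\sqrt k/L^{13})$, and $|\hat H|\le k/L^4$ on small queries.

**Choosing the optimum.** Let $\tau:=\lceil30L\rceil$, and fix an $N$-element subset of each large query. There is a $k$-set $O$ that meets each of these subsets and each small query in at most $\tau$ elements, and meets each $D_j$ in at most $k/10$ elements.

Indeed, for a uniformly random $O$ the expected intersections are at most $4L$ and $k/100$, respectively. Apply the Chernoff bound $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\,\mathbb EZ$, and take a union bound. Since cores are subsets of small queries, each core also meets $O$ in at most $\tau$ elements.

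**Smoothing the weights.** Define $d_j^\circ$, $H^\circ$ and $\pi_j^\circ$ from the same cores, with $t$ replaced by $s/L$. Both $d_j$ and $d_j^\circ$ lie in $[\min_K\ell_K-s,\ \min_K\ell_K]$. Hence $|d_j-d_j^\circ|\le s$, $|H-H^\circ|\le s$ and $\pi_j^\circ\le e^2\pi_j\le8\pi_j$.

For $o\in O$, let $w_o:=\sum_j\pi_j^\circ\mathbf 1[o\notin D_j]$. The average $\bar w$ of $w_o$ over $O$ is at least $0.9$. Define the following functions of $R$:
$$\omega_o:=\frac{w_o-\bar w}8,\qquad \nu_o:=2\sum_{K\ni o}\mu_K,\qquad z_o:=\sum_j\pi_j\mathbf 1[o\notin D_j]-\frac1{10}-\omega_o.$$
They satisfy $\sum_o\omega_o=0$, $\ 0\le z_o\le2$, $\ 0\le\nu_o\le2$ and $\sum_o\nu_o\le2\tau$. By (9),
$$H_o=\tfrac1{10}+\omega_o+z_o-\nu_o. \tag{10}$$
Let $\operatorname{top}(R,T)$ be the sum of the $\min\{\tau,|T|\}$ largest values $z_o(R)$ with $o\in T$, and put
$$U(R,T):=H(R)+\operatorname{top}(R,T)-\sum_{o\in T}\nu_o(R).$$

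**The planted function.** Write $a:=|T|$ and $b:=\lfloor k/200\rfloor$. Let
$$y(a):=\Big(\frac{\max\{0,a-k+b\}}b\Big)^2,\qquad A(a):=\begin{cases}k\rho^a,&a\le\tau+1,\\ k\rho^{\tau+1}\big(1-(a-\tau-1)\delta\big),&a>\tau+1.\end{cases}$$
Define
$$\Gamma_0(R,T):=A(a)+\Big(\frac C{10}-A(k)\Big)y(a)-\frac Ck\Big(\frac a{10}+\sum_{o\in T}\omega_o(R)+(1-y(a))\,U(R,T)\Big).$$
Since $y(k)=1$ and $\sum_o\omega_o=0$, we have $\Gamma_0(R,O)=0$ for every $R$. The next lemma is proved in the appendix.

**Lemma 7.** *Uniformly over $|R|\le N$ and $T\subseteq O$, as $n\to\infty$:*

1. $\partial_o\Gamma_0=-1+o(1)$ *and* $\partial_x\partial_o\Gamma_0=o(1/k)$;
2. $\Gamma_0=(k-a)(1+o(1))$, $\ \partial_x\Gamma_0=(k-a)\,o(1/k)$ *and* $\partial_x\partial_{x'}\Gamma_0=(k-a)\,o(1/k^2)$;
3. $\partial_o\partial_{o'}\Gamma_0\ge0$, *and* $\partial_o\partial_{o'}\Gamma_0\ge1/(2k)$ *when* $a\le\tau$.

*Proof of Theorem 3.* Let $S=R\cup T$ be a small query, so $a\le\tau$. Taylor's formula, Lemma 5 and (10) give
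$$\hat H(S)=\frac a{10}+\sum_{o\in T}\omega_o(R)+U(R,T)+O(\tau^2/t).$$
Both $\tau^2/t$ and $(1-\rho^a)|\hat H(S)|$ are $O(L^{-3})$. Since $C=40L^2$,
$$\Gamma_0(R,T)=\rho^a\big(k-C\hat H(S)/k\big)+o(1/k).$$

Let $\Gamma$ equal $\rho^a(k-C\hat H(S)/k)$ on small queries and $\Gamma_0$ elsewhere. This changes values and differences by $o(1/k)$, and only those based at a pair $(R,T)$ with $a\le\tau$. At such pairs, Lemma 7 leaves slack $\Omega(1/k)$ in every condition of Lemma 6. At all other pairs it gives those conditions directly.

The resulting $f$ is monotone and submodular, and it agrees with (8) on small queries. A large query has at least $N-\tau\ge2kL$ elements outside $O$, so its value is $k-1$, as answered. Finally, $f(O)=k-1$. By Lemma 5(3), a correct algorithm cannot have halted within $Jq$ queries on $f$. ∎

Taking $k=\lfloor1/\varepsilon\rfloor$ and $n=k^2$ gives the following.

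**Corollary 1.** *For every sufficiently small $\varepsilon>0$, a deterministic $(1-1/e-\varepsilon)$-approximation needs $\Omega\big(n\,\varepsilon^{-1/2}/\log^{13}(1/\varepsilon)\big)$ queries on instances with $n=\Theta(\varepsilon^{-2})$. In particular, the ratio $1-1/e$ needs $\tilde\Omega(n^{5/4})$ deterministic queries, even with unit costs.*

## 6 Related Work

For unit costs, Badanidiyuru and Vondrák [1] introduced the threshold greedy algorithm, and Li et al. [9] obtained $O(n/\varepsilon)$ deterministic queries. Recovering the exact ratio by thresholding requires $\varepsilon$ of order $1/k$, which again costs $nk$. To our knowledge, Theorem 1 is the first deterministic result that saves a power of $k$ when $n$ is much larger than $k$.

Peng and Rubinstein [14] proved a nearly linear lower bound for every constant ratio. Corollary 1 shows that, close to $1-1/e$, the cost per element must grow polynomially in $1/\varepsilon$ for deterministic algorithms. It grows only logarithmically for the randomized algorithm of Mirzasoleiman et al. [11].

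For general costs, the analysis of modified greedy in [16] was sharpened in [7, 8], and Baliga et al. [2] determined its exact ratio. A recent preprint [6] asks how many queries a deterministic $(1-1/e)$-approximation needs under a knapsack constraint, and gives faster algorithms and a query lower bound. We have not compared that bound with the $n^{5/4}$ bound in Corollary 1, and we claim no priority for a superlinear lower bound under general costs. Other data-dependent bounds appear in [3, 5, 19]. Theorem 2 concerns only the bound of [16], with arbitrary base sets.

Several of our tools have earlier sources. Lazy evaluation is due to Minoux [10], Lemma 4 follows Carter and Wegman [4], and alternating sweeps are familiar from symmetric splitting schemes [15]. Our adversary works in rounds, like the one Woodworth and Srebro [18] use for deterministic finite-sum optimization. Hiding an optimum that meets every query in few elements goes back to Nemhauser and Wolsey [12]; see also [17].

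| Guarantee (unit costs, deterministic) | Queries sufficient | Queries necessary |
|---|---|---|
| $(1-1/e)\Lambda^*$ | $O(nk)$ [16] | $\tilde\Omega(nk)$ (Theorem 2) |
| $(1-1/e)f(\mathrm{OPT})$ | $\tilde O(nk^{16/17})$ (Theorem 1) | $\tilde\Omega(n\sqrt k)$ (Theorem 3) |
| $(1-1/e-\varepsilon)f(\mathrm{OPT})$ | $O(n/\varepsilon)$ [9] | $\tilde\Omega(n/\sqrt\varepsilon)$ (Corollary 1) |

*Table 1. Each lower bound holds in the parameter range of its statement.*

## 7 Conclusion

With unit costs, the greedy algorithm is nearly query-optimal among deterministic algorithms that compete with the data-dependent bound, for $\log n\ll k\ll n/\log n$. It is not query-optimal among those that compete with the optimum. The best exponent of $k$ for the latter task lies between $1/2$ and $16/17$. It remains open to determine this exponent, to close the gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, and to extend Theorem 1 to general costs.

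## Appendix: Missing Proofs

*Proof of Lemma 6.* Let $G:=\rho^{|R|}\Gamma$, and note that $0.9/k\le\delta\le1/k$. By (a) and (b),
$$\rho^{-|R|}\partial_xG=-\delta\Gamma+\rho\,\partial_x\Gamma\le0,$$
$$\rho^{-|R|}\partial_x\partial_{x'}G=\delta^2\Gamma-\delta\rho(\partial_x\Gamma+\partial_{x'}\Gamma)+\rho^2\partial_x\partial_{x'}\Gamma\ge(0.81-0.2-0.1)\,\Gamma/k^2\ge0,$$
$$\rho^{-|R|}\partial_x\partial_oG=-\delta\,\partial_o\Gamma+\rho\,\partial_x\partial_o\Gamma\ge0.$$
Conditions (b) and (c) also give $\partial_oG\le0$ and $\partial_o\partial_{o'}G\ge0$. Thus $G$ is nonincreasing and has nonnegative mixed second differences. The convex nondecreasing map $G\mapsto\max\{1,G\}$ preserves both properties.

If $|R|\ge2kL$, then $G\le2kn^{-1.8}\le1$, so $f=k-1$. Every difference of $f$ that involves a set with $|R|>N$ is therefore zero. ∎

*Proof of Lemma 7.* We first collect some estimates. By the computation in Lemma 5(2), the second partials of $H^\circ$ and $d_j^\circ$ are $O(L/s)$. So $\ln\pi_j^\circ$ has first partials $O(1/s)$ and second partials $O(L/s^2)$. Since $\sum_j\pi_j^\circ=1$,
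$$\partial_x\omega_o=O(1/s),\qquad\partial_x\partial_{x'}\omega_o=O(L/s^2)=O\big(1/(kL^3)\big).$$

Adding an element to $R$ multiplies each $\mu_K$ by $1+O(1/t)$. It therefore changes each $z_o$ by $O(1/t)$, and it changes both $\operatorname{top}(R,T)$ and $\sum_{o\in T}\nu_o$ by $O(\tau/t)$. Together with Lemma 5, this gives
$$\partial_xU=O(1),\qquad\partial_x\partial_{x'}U=O(L^{-4}),\qquad\partial_x\partial_oU=O(L^{-4}).$$
Moreover, $|\partial_oU|\le2$ and $-3sL\le U\le O(kL)$.

The increments of $y$ are $O(1/k)$, and $1-y(a)=O((k-a)/k)$. Finally, $0\le A(k)\le E+\tau+1\le2E$, so $c_0:=C/10-A(k)$ lies in $[C/20,\,C/10]$.

(1) We have $A(a+1)-A(a)=-k\delta\rho^{\min\{a,\tau+1\}}=-1+o(1)$. The other terms of $\partial_o\Gamma_0$ are $O(CL/k)=o(1)$. Also
$$\partial_x\partial_o\Gamma_0=\frac Ck\,O\Big(\frac1s+\frac1{L^4}+\frac1k\Big)=o(1/k).$$

(2) Both $\Gamma_0$ and $\partial_x\Gamma_0$ vanish at $T=O$. The first two claims follow from (1) by adding the $k-a$ elements of $O\setminus T$ one at a time. For the third, use $\sum_{o\in T}\omega_o=-\sum_{o\in O\setminus T}\omega_o$ to get
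$$\partial_x\partial_{x'}\Gamma_0=\frac Ck\,O\Big(\frac{k-a}{kL^3}\Big)=(k-a)\,o(1/k^2).$$

(3) The sum of the $\tau$ largest nonnegative weights in $T$ is submodular in $T$, and hence so is $U$. Write $y'':=y(a+2)-2y(a+1)+y(a)\ge0$, and define $A''$ in the same way. Either $y(a+2)=0$ or $y''\ge1/b^2$, so $y(a+2)-y(a+1)\le2by''$ in all cases. Therefore
$$\begin{aligned}\partial_o\partial_{o'}\big[(1-y)U\big]&=(1-y(a+2))\,\partial_o\partial_{o'}U-\big(y(a+2)-y(a+1)\big)(\partial_oU+\partial_{o'}U)-y''U\\&\le(8b+3sL)\,y''\le9b\,y''.\end{aligned}$$
It follows that $\partial_o\partial_{o'}\Gamma_0\ge A''+(c_0-9bC/k)\,y''\ge A''$. Now $A''=k\rho^a\delta^2\ge1/(2k)$ for $a\le\tau$, and $A''=0$ for larger $a$. ∎
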